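# How Many Human Values Can DPO Learn? A Sharp Scaling Law for Multi-Token Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) is used to teach one language model many human values at once. For single-token responses, Im and Li showed that the price of this diversity is a modest amount of extra data. They left open the multi-token case, where the loss is non-convex. We show that already with two tokens, DPO can have a limited capacity for values that neither data nor training time can raise.

We train the unembedding layer by gradient flow on $K$ values with random $d$-dimensional hidden states and an uninformative first token. Every value is eventually either learned or *lost*, meaning that the model emits the rejected token with probability tending to one. For a small DPO parameter $\beta$ and $K\ll d$, the worst-case fraction of lost values is, up to constant factors, $\exp(-(\tfrac12+o(1))\beta^2d/K)$. Losses begin sharply at $K\log K=\beta^2d/2$ and reach a constant fraction at $K\asymp\beta^2d$, although the model can represent every preference. A constant fraction of the values is also reversed when training starts from a uniform reference model, if some values are rare. Finally, we prove a finite-time, finite-sample generalization bound for every response length and vocabulary, which gives the same capacity $\beta^2d$ at any fixed length.

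## 1 Introduction

> "*… human goals are many, not all of them commensurable, and in perpetual rivalry with one another.*"
> — Isaiah Berlin

A deployed language model serves people with different beliefs, temperaments and priorities. Its preference data therefore mixes many values, some common and some rare, and one set of weights has to absorb them all. DPO [1] is a standard way to fit such data.

Im and Li [2] studied how this diversity affects generalization. They model values as clusters of hidden states and follow the reward margin along gradient flow. Their theorems concern single-token responses, for which DPO is logistic regression, and say that more values can be accommodated by collecting more samples. For longer responses they derive the gradient, observe that it resembles the single-token one, and leave a guarantee open. We take up the resulting question: ***how many values can DPO learn when responses have more than one token?***

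The answer turns on an asymmetry that is absent from the single-token case. Once two responses have diverged, the gradient against a rejected token is proportional to one minus its probability. If learning other values makes that token likely, the force that should correct it fades. A small $\beta$ amplifies the effect, because a unit of reward requires logit changes of size $1/\beta$. We determine when this interference wins permanently. Our contributions are as follows.

1. We give a sufficient condition, and a nearly matching necessary condition, for a set of values to be permanently lost (Theorem 4.2). From them we derive a scaling law with a sharp exponent and a sharp threshold (Theorem 4.3).
2. We prove a generalization guarantee for multi-token DPO without linearizing the model (Theorem 4.4). It shows that the capacity limit disappears when the first token already reveals the preference.
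3. We show that the failure needs no adversarial initialization. From a uniform reference, DPO reverses a constant fraction of the rare values for an exponentially long time (Theorem 5.1).

## 2 A Motivating Example

Suppose a prompt offers two statements, labelled A and B in random order. A response names a label and then gives a verdict. The label alone says nothing about which response is preferred, so learning has to happen at the verdict token, where the two responses have different hidden states.

Take two values, say risk aversion and candor. The rejected verdict is "Yes" for one and "No" for the other. Let the four hidden states be unit vectors that are orthogonal, except that the two rejected states have cosine $\omega\in(0,1/2]$. The two values do not conflict, and the DPO loss can be made arbitrarily small.

Here is a heuristic account of what happens if the first value is learned first. Its margin grows like $\log t$, so its logit moves by $\beta^{-1}\log t$. A share $\omega$ of this movement leaks into the second value and favors its rejected verdict. The gradient against that verdict then decays like $t^{-\omega/\beta}$. If $\omega>\beta$, its integral over all of training is finite, and it may never undo the leak.

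Theorem 4.2 confirms this threshold. For $\omega<\beta$, both values are learned from every reference model. For $\omega>\beta$, one can be lost forever. The experiments of [2] use $\beta=0.01$, so a very small overlap suffices.

**Open problem.** With many values, leaks of both signs accumulate, and they depend on which values have been learned so far. The task is to find the number of values at which they overwhelm training.

## 3 Preliminaries and Theoretical Setup

**Model.** A frozen network maps each prefix to a hidden state $g$, and the next-token distribution is $\pi_W(\cdot\mid g)=\mathrm{softmax}(Wg)$ on a vocabulary $\mathcal V$. Training starts at the reference model $W_0$, and $\Delta W=W-W_0$. Throughout, $\beta\in(0,1)$, $\sigma$ is the logistic function, $\mathrm{sp}(u)=\log(1+e^u)$, $\ell(r)=\mathrm{sp}(-r)$, and $\Phi$ is the standard normal distribution function. We write $x_\pm=\max(\pm x,0)$, coordinatewise for vectors.

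**The diverse preference distribution.** There are $K$ values. For each value, the two responses differ at their first token, the *opening*, and each continues for $L\ge1$ further tokens. Each of these $2L$ positions is a *slot* $j$. It has a fixed token $y_j$, a center $\mu_j\in\mathbb R^d$, and a sign $s_j$, which is $+1$ in the preferred response and $-1$ in the rejected one. A sample has hidden states $g_j=\mu_j+\xi_j$, with independent $\xi_j\sim\mathcal N(0,v^2I_d)$. Values may share tokens arbitrarily. We consider two kinds of opening.

- A *decisive* opening is one more slot, shared by both responses. The preferred response emits $y_j$ there and the rejected one emits a fixed $y_j'\ne y_j$. We set $s_j=1$.
- A *neutral* opening is the situation of Section 2. Every training sample appears with both assignments of the two opening tokens, and the prompt's hidden state lies in extra coordinates orthogonal to $\mathbb R^d$. The loss is even in the corresponding block of $\Delta W$, so this block stays zero.

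Let $n\le(2L+1)K$ be the number of slots and $G$ the Gram matrix of their centers. Put $E=G-I$ and $\varepsilon=\|E\|_{\rm op}$. By *random centers* we mean independent $\mathcal N(0,I_d/d)$ vectors.

**Reward margin.** The DPO margin of a sample is
$$r=\beta\sum_j s_j\log\frac{\pi_W(y_j\mid g_j)}{\pi_{W_0}(y_j\mid g_j)}+\beta f .$$
The sum runs over its $2L$ non-opening slots. Here $f=\langle e_{y_j}-e_{y_j'},\Delta Wg_j\rangle$ for a decisive opening $j$, and $f=0$ for a neutral one. Given $Q$ samples per value and weights $p_k>0$ summing to one, we study
$$\dot W=-\nabla\mathcal L,\qquad \mathcal L=\sum_{k=1}^K\frac{p_k}{Q}\sum_{i=1}^Q\ell(r_{k,i}).$$

**Definition 3.1 (Population risk).** Let $\mathcal R(t)$ be the probability that a fresh sample of a uniformly chosen value has margin $r\le1$ at time $t$.

This is an upper bound on the probability of $r\le0$, which is the risk used in [2].

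**The two-token model.** Our sharp results concern a neutral opening with $L=1$, $|\mathcal V|=2$ and $v=0$. The training loss then equals the population loss, so more data cannot help.

Only the difference $w$ of the two rows of $W$ matters. Let $a_k$ and $b_k$ be the preferred and rejected centers of value $k$, and put
$$z_k=\langle a_k,w\rangle,\qquad u_k=\langle b_k,w\rangle .$$
We choose the signs of $a_k,b_k$ so that the preferred token has probability $\sigma(z_k)$ and the rejected token has probability $\sigma(-u_k)$. This changes neither $\varepsilon$ nor the law of random centers. Then
$$r_k=\beta\big(h_k-h_k(0)\big),\qquad h_k=\mathrm{sp}(u_k)-\mathrm{sp}(-z_k).$$
If the centers are linearly independent, the infimum of the loss is zero.

## 4 Theoretical Framework and Guarantees

### 4.1 Reward Dynamics

**Lemma 4.1.** *In the two-token model, after rescaling time, $w=w(0)+\sum_k(\alpha_kb_k+\gamma_ka_k)$, where $\alpha_k(0)=\gamma_k(0)=0$ and*
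$$\dot\alpha_k=p_k\,\sigma(-r_k)\,\sigma(u_k),\qquad \dot\gamma_k=p_k\,\sigma(-r_k)\,\sigma(-z_k).\tag{1}$$
*If the centers are linearly independent, then as $t\to\infty$ each value is either*

- ***learned:*** *$r_k\to\infty$, and the probability of its rejected token tends to $0$; or*
- ***lost:*** *$r_k\to-\beta h_k(0)$, and the probability of its rejected token tends to $1$.*

**Interpretation of the dynamics.** The factor $\sigma(-z_k)$ is largest when the model is wrong about the preferred token. The factor $\sigma(u_k)$ is smallest when the model is wrong about the rejected token. Errors of the first kind are corrected, while errors of the second kind can sustain themselves.

### 4.2 Theoretical Guarantees

For $D\subseteq[K]$, let $w_D$ be the point of least norm in
$$\mathcal C_D=\big\{w:\ \langle b_k,w\rangle\ge1,\ \langle a_k+b_k,w\rangle\ge1\ \ (k\notin D);\quad \langle a_k,w\rangle\ge\beta\ \ (k\in D)\big\}.$$
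This is the max-margin direction for a model that has given up on the rejected tokens of $D$. The *interference* on those tokens is the vector $\rho(D)=(\langle b_k,w_D\rangle)_{k\in D}$.

**Theorem 4.2 (Which values can be lost).** *Consider the two-token model with $\varepsilon\le1/2$ and any positive weights.*

*(a) If $\rho_k(D)<-\beta$ for all $k\in D$, there is a reference model for which the lost set is exactly $D$, and the limiting margins on $D$ are at most $\beta\log2$.*

*(b) If the lost set is $D$ for some reference model, then*
$$\|(\rho(D)+\beta)_+\|_2\le4\varepsilon\,\|(\rho(D)+\beta)_-\|_2 .$$

For $|D|=1$, the two conditions agree except at equality. Moreover, $w_D$ does not depend on the vectors $b_k$ with $k\in D$. This independence lets us control all trajectories at once when the centers are random.

**Theorem 4.3 (Scaling law).** *Consider the two-token model with random centers. Let $\Lambda$ be the largest number of lost values, over all reference models and weights. For every $\delta\in(0,1)$ there is $c>0$ such that, if $\beta\le c$ and $1/c\le K\le cd$, then with probability at least $1-\delta$,*
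$$\Big\lfloor cK\exp\Big(-(1+\delta)\frac{\beta^2d}{2K}\Big)\Big\rfloor\ \le\ \Lambda\ \le\ \frac Kc\exp\Big(-(1-\delta)\frac{\beta^2d}{2K}\Big).$$
*For every choice of weights, including equal weights, some reference model loses at least the number of values on the left, with limiting margins at most $\beta\log 2$.*

**Practical implications of value diversity.** Let $K\to\infty$, $K/d\to0$ and $\beta\to0$, and fix $\delta>0$. The theorem gives three regimes.

- If $\beta^2d\ge(2+\delta)K\log K$, every value is learned, however rare it is and whatever the reference model.
- If $\beta^2d\le(2-\delta)K\log K$, some values can be lost.
- If $\beta^2d=O(K)$, a constant fraction of the values can be lost.

The limit comes from optimizing the DPO loss. An explicit linear reward head on the same hidden states is a separable logistic regression, and it learns all the values whenever $K\le d/2$ [3]. For DPO in this model, $\beta$ should instead be chosen above $\sqrt{2K\log K/d}$.

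### 4.3 Extension to Longer Responses and Finite Samples

We return to the general model. Fix $\delta\in(0,1/2)$ and define the noise level
$$\nu=v^2\big(n\log(nQ/\delta)+d/Q\big).$$
Let $M$ be such that at each slot, with probability at least $1-\delta/(nQ)$ over the noise, the reference gives every token probability at least $e^{-M}$. Let $p_{\min}=\min_kp_k$.

**Theorem 4.4 (Generalization error).** *There is a universal constant $C$ with the following property. With probability at least $1-4\delta$ over the training set, for every $T$ with $\log T\ge C(1+\beta LM)$,*
$$\frac1T\int_0^T\mathcal R(t)\,dt\le CL^2\nu+\delta+\frac{CLe^M\log T}{\beta^2p_{\min}T^{1/4}}+\begin{cases}0&\text{for decisive openings, if }G\succeq I/2,\\[2pt] C(\varepsilon^2+\nu)/\beta^2&\text{for neutral openings, if }\varepsilon\le1/2.\end{cases}$$

**Implications.** The left side is the expected risk at a uniformly random stopping time. In the noise regime of [2], namely $v\le1/(32\sqrt Q)$ and $d\le5Q$, we have $\nu=O(KL\log(KLQ/\delta)/Q)$. With decisive openings, the risk can therefore be made arbitrarily small with enough data and training. The condition $G\succeq I/2$ also allows a component shared by all centers, as in [2].

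With neutral openings and random centers, $\varepsilon^2=O(KL/d)$, and a term $O(KL/(\beta^2d))$ remains. For $L=1$, a small multiple of $\beta^2d$ values can thus be learned to any fixed accuracy, for every vocabulary. Theorem 4.3 shows that this order cannot be improved.

## 5 Verification from a Uniform Reference

The reference model in the lower bound of Theorem 4.3 depends on the centers. We now show that the same failure occurs when the reference and the weights are fixed in advance.

Consider the two-token model with random centers and $W_0=0$. Fix $\tau,\eta\in(0,1/2)$, and let $d\to\infty$ with $d^\tau\le K\le d^{1-\tau}$ and $\beta\ge1/d$. A fixed set $R$ of $m=\lfloor\eta K\rfloor$ values is *rare*. Normalize time so that in (1) we have $p_k=p\in(0,1]$ on $R$ and $p_k=1$ elsewhere.

**Theorem 5.1 (Rare values are reversed).** *There is a universal constant $C$ such that the following holds with probability tending to one. Put*
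$$\varphi=\Phi\big(-(\beta+4p)\sqrt{d/K}\big)-C\eta^{1/4}.$$
*For at least $\varphi m$ rare values, the probability of the rejected token is at least*
$$1-\frac{2+o(1)}{4+\beta t}\qquad\text{for all }t\le e^d .$$
*At least $\varphi m/2$ rare values also have $r_k(t)<0$ for all $t\in[1/\beta,e^d]$. Meanwhile, all but $o(K)$ of the other values have $r_k(t)\ge(1-o(1))\log(1+\beta t/2)-o(1)$ for all $t\le e^d$.*

Suppose that $K\gg\beta^2d$, $p\ll\sqrt{K/d}$, and $\eta$ is a small constant. Then nearly half of the rare values, or more, are pushed toward their rejected token. A constant fraction of all values is misranked in the sense of [2], at every time from $1/\beta$ to $e^d$.

## 6 Related Works

**Alignment of LLMs.** The closest work is that of Im and Li [2], from which we take the cluster model, last-layer gradient flow and the margin-based risk. Their error bound is exponentially small in $Q$, but it requires single-token responses and limited sharing of tokens between values.

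Razin et al. [4, 5] compute how a multi-token gradient step changes likelihoods and rewards, and show that similar embeddings can displace likelihood. Lyu et al. [6] show that confidently predicted tokens receive little gradient over a bounded number of steps. That work concerns saturation inherited from the reference. We determine when training itself creates saturation and when it is permanent. Sasaki and Sato [7] obtain a max-margin limit for a linearization of DPO, which removes this effect.

Statistical guarantees such as [8, 9] assume that the empirical loss is minimized. The negative results of [10, 11] rest on conflicting preferences or on a misspecified model. Neither is present here.

**Generalization and dynamics of neural networks.** Max-margin limits of gradient methods go back to Soudry et al. [3]. Our norm bound adapts the comparator technique of Ji and Telgarsky [12], and we combine it with a perceptron argument, as Brutzkus et al. [13] do for leaky ReLU networks. Lost values resemble inactive examples in ReLU training, which has been analyzed for nearly orthogonal data [14, 15]. The form of our threshold recalls the capacity $d/(2\log d)$ of Hopfield networks [16], with an additional factor $\beta^2$. Appendix E uses the classical dyadic argument of Rademacher and Menshov.

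## 7 Discussions

**Conclusion.** Value diversity can impose an optimization cost on multi-token DPO in addition to a statistical one. When the first token is uninformative, the number of values that can be learned reliably in our two-token model is of order $\beta^2d$. Beyond that number, training can drive rejected tokens toward certainty.

**Limitations.** As in [2], we analyze gradient flow on the last layer. The lower bounds and sharp constants are for one binary token after a neutral opening. We do not claim that the dependence on $L$ or $T$ in Theorem 4.4 is optimal, and responses with many informative tokens may be much safer. Our preference labels are deterministic. We report no experiments, so the size of the effect in fully fine-tuned models remains to be measured.

## Appendix A: Proof of Lemma 4.1 and a Norm Bound

In the appendices, $C$ denotes a constant that may change between occurrences. We use standard Gaussian and chi-square tail bounds, together with the following fact [17].

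**(DS)** An $N\times s$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt s+x$ with probability at least $1-e^{-x^2/2}$. If $s\le N$, its least singular value is at least $\sqrt N-\sqrt s-x$ with the same probability bound.

**Proof of Lemma 4.1.** The two rows of $W$ receive opposite gradients, so $\dot w=-2\nabla_w\mathcal L$. Rescaling time by $2\beta$ gives the gradient flow of $\Psi=\beta^{-1}\sum_kp_k\ell(r_k)$, which is (1).

The function $\Psi$ is nonnegative and has bounded gradient and Hessian. Hence $\dot w$ is square integrable and Lipschitz in $t$, so $\dot w\to0$. By linear independence, $\dot\alpha_k\to0$ and $\dot\gamma_k\to0$.

When $|u_k|$ is bounded, $r_k$ is bounded above and $\dot\alpha_k$ is bounded away from zero. Thus $|u_k|\to\infty$, and by continuity $u_k\to+\infty$ or $u_k\to-\infty$. In the first case, $\dot\alpha_k\to0$ forces $r_k\to\infty$. In the second, $r_k$ is bounded above, so $\dot\gamma_k\to0$ forces $z_k\to\infty$. Then $h_k\to0$. ∎

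The next lemma concerns the general model with $G\succeq I/2$. Let $U$ be the matrix of least Frobenius norm with $U\mu_j=2s_je_{y_j}$ for all slots. Then $\|U\|_F^2\le8n$. For a sample, let $q=\sum_j(1-\pi_W(y_j\mid g_j))$, summed over its non-opening slots, and add $1$ to $q$ if the opening is decisive.

**Lemma A.1.** *Suppose that $\|U\xi\|\le1/2$ for every training noise vector, and that the reference gives every token probability at least $e^{-M}$ at every training state. Then $\langle\nabla r,U\rangle\ge\beta q$ for every training sample. Moreover, for $T\ge1$ and $\theta=(L+2)M+\beta^{-1}\log T$,*
$$\|\Delta W(t)\|_F\le C\theta\sqrt n\qquad(t\le T).$$

**Proof.** We have $\nabla\log\pi_W(y\mid g)=(e_y-\pi)g^\top$, where $\pi=\pi_W(\cdot\mid g)$. Also, $s_j\big((Ug_j)_{y_j}-(Ug_j)_{y'}\big)\ge1$ for all $y'\ne y_j$. These give the first claim.

At a non-opening slot with token $y$, define $u$ by $1-\pi_y=\sigma(u)$, so that $-\log\pi_y=\mathrm{sp}(u)$. Write $\pi^0$ for the reference distribution. Then
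$$\langle\pi-e_y,\Delta Wg\rangle=\sum_{y'\ne y}\pi_{y'}\Big(\log\frac{\pi_{y'}}{\pi_y}-\log\frac{\pi^0_{y'}}{\pi^0_y}\Big).$$
The first logarithms contribute $\sigma(u)(u-H)$, where $H\le\log|\mathcal V|\le M$ is the entropy of $\pi$ conditioned on $y'\ne y$. The second contribute at most $M\sigma(u)$ in absolute value. With $\theta'=\theta-2M$, we obtain
$$\beta^{-1}\langle\nabla r,\Delta W-\theta U\rangle\le\sum_{\rm rejected}\sigma(u)(u-\theta')+\sum_{\rm preferred}\sigma(u)(-u-\theta')+(f-\theta)\mathbf 1_{\rm decisive}.$$

Each rejected term is at most $(\mathrm{sp}(u)-\theta')_+$. For the preferred terms, note that $\mathrm{sp}(u)-u\sigma(u)$ is the binary entropy $H_2(\sigma(u))$, and that $\max_x(H_2(x)-\theta'x)=\mathrm{sp}(-\theta')$. So each preferred term is at most $e^{-\theta'}-\mathrm{sp}(u)$.

Put $h=\sum_{\rm rejected}\mathrm{sp}(u)-\sum_{\rm preferred}\mathrm{sp}(u)+f$. For either kind of opening, the right side above is at most $(h-\theta')_++Le^{-\theta'}$. Since $h=r/\beta+h(0)\le r/\beta+LM$ and $M\ge\log2$,
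$$\sigma(-r)\langle\nabla r,\Delta W-\theta U\rangle\le e^{-r}(r-\log T)_++Le^{-LM}T^{-1/\beta}\le\frac1T .$$
Averaging over the training set gives $\frac d{dt}\frac12\|\Delta W-\theta U\|_F^2\le1/T$. Hence $\|\Delta W\|_F\le2\theta\|U\|_F+\sqrt2$. ∎

## Appendix B: Proof of Theorem 4.2

Here the instance is fixed, constants may depend on it, and $t\to\infty$. Put
$$\theta=\beta^{-1}\log t,\qquad \lambda_k=p_k\sigma(-r_k),\qquad m_k=u_k+\min(z_k,0),\qquad \rho=\rho(D).$$

### Proof of (b)

**Step 1: growth rates.** Lemma A.1 gives $\alpha_k,\gamma_k=O(\log t)$. So there is $t'\in[t/2,t]$ at which $\sum_k(\dot\alpha_k+\dot\gamma_k)=O(\log t/t)$.

At large times, $\dot\alpha_k\asymp e^{-r_k}$ for $k\notin D$. For $k\in D$, we have $\dot\alpha_k\asymp e^{u_k}$, $\dot\gamma_k\asymp e^{-z_k}$ and $|h_k|\le e^{u_k}+e^{-z_k}$. Consequently,
$$\int_{t'}^\infty\|\dot w\|^2=\Psi(w(t'))-\lim_{s\to\infty}\Psi(w(s))=O(\log t/t).$$
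By Cauchy–Schwarz, $\|w(t)-w(t')\|=O(\sqrt{\log t})$. The bounds at $t'$ therefore transfer to $t$. Using $|h_k-m_k|\le\log2$ for $u_k\ge0$, we get
$$m_k\ge\theta-o(\theta)\ \ (k\notin D),\qquad z_k\ge\beta\theta-o(\theta)\ \ (k\in D),\tag{2}$$
$$u_k\le-\beta\theta+o(\theta)\ \ (k\in D).\tag{3}$$

**Step 2: direction.** We bound each term in the derivative of $\frac12\|w-\theta w_D\|^2$. Write $u_k^*=\langle b_k,w_D\rangle$ and $z_k^*=\langle a_k,w_D\rangle$.

A value $k\notin D$ contributes
$$\lambda_k\big[\sigma(u_k)(u_k-\theta u_k^*)+\sigma(-z_k)(z_k-\theta z_k^*)\big].$$
For large $t$ we have $\sigma(u_k)u_k+\sigma(-z_k)z_k\le m_k+1$. The constraints of $\mathcal C_D$ give $u_k^*+\sigma(-z_k)z_k^*\ge1$, and (2) gives $\theta\sigma(-u_k)\to0$. As $\lambda_k\le Ce^{-\beta m_k}$, the contribution is at most
$$Ce^{-\beta m_k}(m_k-\theta+2)_+=O(1/t).$$

For $k\in D$, the preferred token contributes at most $Ce^{-z_k}(z_k-\beta\theta)_+=O(1/t)$. By (3), the rejected token contributes
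$$\dot\alpha_k(u_k-\theta\rho_k)\le\dot\alpha_k\,\theta\big((\rho_k+\beta)_-+o(1)\big).$$

The remaining term is $-\dot\theta\langle w_D,w-\theta w_D\rangle$. By (2), $w\in(\theta-o(\theta))\mathcal C_D$. Also, $\langle w_D,x\rangle\ge\|w_D\|^2$ for all $x\in\mathcal C_D$. So this term is at most $o(\theta)\dot\theta$.

Integrating, and using $\alpha_k=O(\theta)$, gives
$$\tfrac12\|w-\theta w_D\|^2\le\theta\sum_{k\in D}(\rho_k+\beta)_-\,\alpha_k+o(\theta^2).\tag{4}$$

**Step 3: conclusion.** Let $\mathbf e$ be the coordinate vector of $w-w(0)-\theta w_D$ in the basis of centers. The point $w_D$ lies in the span of its constraint vectors, so the $b_k$-coordinate of $\mathbf e$ is $\alpha_k$ for $k\in D$. Put $N=\|(\rho+\beta)_-\|$. Since $G\succeq I/2$, (4) gives $\frac14\|\mathbf e\|^2\le\theta N\|\mathbf e\|+o(\theta^2)$. Thus $\|\mathbf e\|\le4N\theta+o(\theta)$.

For $k\in D$,
$$u_k-u_k(0)-\theta\rho_k=\alpha_k+(E\mathbf e)_{b_k}\ge(E\mathbf e)_{b_k}.$$
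With (3), this yields $\theta(\rho_k+\beta)_+\le|(E\mathbf e)_{b_k}|+o(\theta)$. Take norms, divide by $\theta$, and let $t\to\infty$. ∎

### Proof of (a)

For a large $M$, choose the reference with $z_k(0)=0$ for all $k$, with $u_k(0)=M$ for $k\notin D$, and with $u_k(0)=-M$ for $k\in D$. This is possible by linear independence. Put $c_M=\log2-\mathrm{sp}(-M)\in[0,\log2]$. Let $\tilde w$ be the gradient flow, started at $0$, of the convex function
$$\tilde\Psi(x)=\beta^{-1}\sum_kp_k\,\ell\Big(\beta\big(\mathbf 1_{k\notin D}\langle b_k,x\rangle-\mathrm{sp}(-\langle a_k,x\rangle)+c_M\big)\Big).$$
All estimates below are uniform in $M$, because $M$ enters $\tilde\Psi$ only through the bounded number $c_M$.

At $x=\theta w_D$, every summand is within $O(1/t)$ of its infimum. Convexity gives $\tilde\Psi(\tilde w(t))\le\tilde\Psi(x)+\|x\|^2/(2t)$. So at $\tilde w(t)$, every summand is within $O(\log^2t/t)$ of its infimum. This implies (2) for $\tilde w$.

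Step 2 now applies to $\tilde w$, with $\sigma(u_k)$ replaced by $1$ off $D$ and by $0$ on $D$. The sum in (4) is absent, so $\tilde w=\theta w_D+o(\theta)$.

Let $\pm$ stand for $+$ off $D$ and for $-$ on $D$. By hypothesis, and since $\beta<1$, we have $\pm\langle b_k,w_D\rangle>\beta$ for all $k$. Hence there are $\eta,B>0$, independent of $M$, such that
$$\pm\langle b_k,\tilde w(t)\rangle\ge(1+\eta)\log(1+t)-B\qquad(t\ge0).$$
Take $M>B+2$. As long as $\|w-w(0)-\tilde w\|\le1$, we have
$$\pm u_k\ge M-B-2+(1+\eta)\log(1+t).\tag{5}$$

On this interval, $r_k/\beta$ exceeds the inner expression of $\tilde\Psi$ at $x=w-w(0)$ by exactly $\mathrm{sp}(-|u_k|)$. Therefore
$$\|\nabla\Psi(w)-\nabla\tilde\Psi(w-w(0))\|\le C\sum_ke^{-|u_k|}.$$
Since $\nabla\tilde\Psi$ is monotone, $\|w-w(0)-\tilde w\|$ is at most the time integral of this bound. By (5), the integral is $O(e^{-M})$. For large $M$ the distance never reaches $1$, so (5) holds forever. The lost set is then $D$, with limiting margins $\beta c_M$. ∎

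## Appendix C: Proof of Theorem 4.3

Put $\kappa=\sqrt{K/d}$, $\lambda=\beta/\kappa$ and $\zeta=\delta/100$. We choose $\eta$ small in terms of $\delta$, and then $c$ small in terms of both. Each of the fewer than ten random events used below then fails with probability at most $2\zeta$.

By (DS), $\varepsilon\le C\kappa$. Solving for the logits $(u_k,z_k)=(1,0)$ off $D$ and $(0,\beta)$ on $D$ shows that
$$F(D):=\|w_D\|^2\le K/(1-\varepsilon)\qquad\text{for every }D.$$

**Lemma C.1.** *For each set $D$ in a fixed family of nonempty subsets of $[K]$, let $x_D$ be a vector independent of $(b_k)_{k\in D}$. Put $H_m=\frac2{1-\zeta}\log(e\zeta^{-3/2}K/m)$. With probability at least $1-2\zeta$, every $D$ in the family satisfies*
$$\sum_{k\in D}\langle b_k,x_D\rangle^2\le|D|\,H_{|D|}\,\|x_D\|^2/d .$$
*The same holds with $a_k$ in place of $b_k$.*

**Proof.** Given $x_D$, the sum has law $\chi^2_m\|x_D\|^2/d$, where $m=|D|$. The Chernoff bound gives $\Pr(\chi_m^2>mH)\le(\zeta^{-1/2}e^{-(1-\zeta)H/2})^m$. There are at most $(eK/m)^m$ sets of size $m$. The total failure probability is at most $\sum_{m\ge1}\zeta^m\le2\zeta$. ∎

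Taking $x_D=w_D$ gives, for every $D$ of size $m\ge1$,
$$\|\rho(D)\|^2\le mH_m\kappa^2/(1-\varepsilon).\tag{6}$$

**Upper bound.** Let $D$ be a lost set of size $m\ge1$. By Theorem 4.2(b), $\|(\rho+\beta)_+\|\le4\varepsilon\|\rho\|$. Since $\beta\le|\rho_k|+(\rho_k+\beta)_+$, it follows that $\beta\sqrt m\le(1+4\varepsilon)\|\rho\|$. By (6), $\lambda^2\le(1+\zeta)H_m$. This rearranges to $m\le e\zeta^{-3/2}Ke^{-(1-\delta)\lambda^2/2}$.

**Lower bound.** We may assume $cKe^{-(1+\delta)\lambda^2/2}\ge1$. Put $\lambda'=\max(\lambda,1)$ and $\beta'=\lambda'\kappa$, so that $\beta\le\beta'\le\sqrt c$. Let $D^*$ minimize
$$J(D)=F(D)+\big(1+(2+3\zeta)\beta'\big)|D|.$$
We show that $D^*$ satisfies the hypothesis of Theorem 4.2(a) and is large. Let $(a_k^*,b_k^*)$ be the basis dual to the centers within their span. Its Gram matrix is $G^{-1}$.

*Step 1: $D^*$ can be lost.* The number $\|b_k^*\|^{-2}$ is the squared distance from $b_k$ to the span of the other centers. Its law is $\chi^2_{d-2K+1}/d$. With probability at least $1-1/K$, all these numbers exceed $1-2\kappa^2-C\kappa\sqrt{\log K/K}$. Thus $\|b_k^*\|^2\le1+\zeta\beta'$.

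Suppose that $k\in D$ and $\rho_k(D)\ge-\beta$. Then $w_D+(1+\beta)b_k^*\in\mathcal C_{D\setminus\{k\}}$, and $b_k^*\perp w_D$. Hence
$$F(D\setminus\{k\})-F(D)\le(1+\beta')^2(1+\zeta\beta')<1+(2+3\zeta)\beta'.$$
Removing $k$ would decrease $J$. Therefore $\rho_k(D^*)<-\beta$ for all $k\in D^*$.

*Step 2: a set with small $J$.* Let $R$ consist of the first $\lceil\eta K\rceil$ values, and put $S=\sum_{k\notin R}b_k$. Then $\|S\|^2\ge(1-\zeta)K$. Given $S$, the events
$$\langle b_k,S\rangle\le-(1+4\zeta)\beta'\qquad(k\in R)$$
are independent. Each has probability at least $2c_1e^{-(1+\delta/2)\lambda'^2/2}$, where $c_1>0$ depends only on $\delta$. Our assumption on $K$ makes their expected number large. So there is a set $D\subseteq R$ on which they all occur, of size
$$m_0=\big\lceil c_1\eta Ke^{-(1+\delta/2)\lambda'^2/2}\big\rceil .$$
For this size, $\kappa^2H_{m_0}\le C_\delta\beta'^2\log(e/\eta)$.

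Let $w_D^\circ$ be the least-norm point satisfying only the constraints of $\mathcal C_D$ with $k\notin D$. Since $\langle w_D^\circ,S\rangle\ge K-|R|$, expanding the square gives
$$\|w_D^\circ-S\|^2\le|R|+3\varepsilon K\le3\eta K.$$
Apply Lemma C.1 to the vectors $w_{D'}^\circ-S$, over all nonempty $D'\subseteq R$. With $S_D=\sum_{k\in D}b_k$ and $\eta$ small,
$$-\langle S_D,w_D^\circ\rangle\ge m_0\Big((1+4\zeta)\beta'-\kappa\sqrt{3\eta H_{m_0}}\Big)\ge m_0(1+3\zeta)\beta'.$$
By (DS) applied to $(b_k)_{k\in R}$, we also have $\|S_D\|^2\le m_0(1+C\sqrt\eta\,\kappa)\le m_0(1+\zeta\beta')$.

The point $w_\emptyset$ satisfies the constraints defining $w_D^\circ$, and $\langle S_D,w_\emptyset\rangle\ge m_0$. Therefore
$$F(\emptyset)-\|w_D^\circ\|^2\ge\|w_\emptyset-w_D^\circ\|^2\ge\frac{\langle S_D,w_\emptyset-w_D^\circ\rangle^2}{\|S_D\|^2}\ge m_0\big(1+(2+5\zeta)\beta'-C\beta'^2\big).$$

Next, add $\sum_{k\in D}(\beta-\langle a_k,w_D^\circ\rangle)_+a_k^*$ to $w_D^\circ$. The added vector is orthogonal to $w_D^\circ$, and the result lies in $\mathcal C_D$. By Lemma C.1 for the vectors $a_k$,
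$$F(D)-\|w_D^\circ\|^2\le4m_0(\beta^2+2\kappa^2H_{m_0})\le C_{\delta,\eta}\,m_0\beta'^2.$$
For small $c$, the last two displays give $J(\emptyset)-J(D)\ge\zeta\beta'm_0$.

*Step 3: $D^*$ is large.* By Step 2, $m=|D^*|\ge1$. Adding the orthogonal vector $\sum_{k\in D^*}(1-\rho_k(D^*))_+b_k^*$ to $w_{D^*}$ gives a point of $\mathcal C_\emptyset$. By (6),
$$F(\emptyset)-F(D^*)\le\frac{(\sqrt m+\|\rho(D^*)\|)^2}{1-\varepsilon}\le m(1+C\kappa H_m).$$
Hence $C\kappa mH_m\ge J(\emptyset)-J(D^*)\ge\zeta\kappa m_0$.

Now use $(m/K)H_m\le C_\delta(m/K)^{1-\delta/4}$, together with $\frac{1+\delta/2}{1-\delta/4}\le1+\delta$ and $\lambda'^2\le\lambda^2+1$. We obtain $m\ge c_2Ke^{-(1+\delta)\lambda^2/2}$, where $c_2>0$ depends only on $\delta$ and $\eta$. Take $c\le c_2$ and apply Theorem 4.2(a). ∎

## Appendix D: Proof of Theorem 4.4

We may assume that $\nu$ is below a small universal constant, since otherwise the bound is trivial. Let $\Gamma$ be the $d\times n$ matrix of centers, and let $\xi_{j,i}$ be the noise at slot $j$ in sample $i$. Each of the following holds with probability at least $1-\delta$.

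1. $\|U\xi_{j,i}\|\le C\sqrt\nu\le1/2$ for all $j,i$.
2. The reference gives every token probability at least $e^{-M}$ at every training state.
3. $\frac1Q\sum_{j,i}\xi_{j,i}\xi_{j,i}^\top\preceq C\nu I$.
4. In the neutral case, for every choice of one sample $i(j)$ per slot, the matrix with columns $\Gamma^\top\xi_{j,i(j)}$ has norm at most $C\sqrt\nu$.

The first follows from Gaussian concentration and the second from the definition of $M$. The last two follow from (DS), with a union bound over the $Q^n$ choices in the fourth.

Lemma A.1 and the assumption on $T$ give, for $t\le T$,
$$\|\Delta W\|_F^2\le\frac{Cn\log^2T}{\beta^2},\qquad\frac1Q\sum_{j,i}\|\Delta W\xi_{j,i}\|^2\le\frac{C\nu n\log^2T}{\beta^2}.\tag{7}$$
Call a training sample *saturated* at time $t$ if $q<e^{-M}T^{-1/2}$. With decisive openings, no sample is saturated.

**Step 1: unsaturated samples have large margins.** By Lemma A.1,
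$$\beta\int_0^T\sum_{k,i}\frac{p_k}Q\,\sigma(-r_{k,i})\,q_{k,i}\,dt\le\langle U,\Delta W(T)\rangle\le\frac{Cn\log T}\beta .$$
An unsaturated sample with $r\le\frac14\log T$ has $\sigma(-r)q\ge\frac12e^{-M}T^{-3/4}$. The time-averaged fraction of such samples is therefore at most $CLe^M\log T/(\beta^2p_{\min}T^{1/4})$.

**Step 2: few samples are saturated.** Assume neutral openings. Integrating the gradient gives $\Delta W=\sum_{j,i}A_{j,i}(\mu_j+\xi_{j,i})^\top$, where $\dot A_{j,i}$ is a positive multiple of $s_j(e_{y_j}-\pi)$.

The entries of $A_{j,i}$ sum to zero. Its $y_j$-entry has sign $s_j$, and all other entries have the opposite sign. So $A_j=\sum_iA_{j,i}$ satisfies $\sum_i\|A_{j,i}\|\le\sqrt2\|A_j\|$. Let $A$ be the matrix with columns $A_j$. Then
$$\Delta W\,\Gamma=A+B,\qquad B=AE+\sum_{j,i}A_{j,i}(\Gamma^\top\xi_{j,i})^\top .$$

Choose $i(j)$ at random with probability proportional to $\|A_{j,i}\|$. The last sum is the expectation of $\sum_j\hat A_j(\Gamma^\top\xi_{j,i(j)})^\top$, where $\hat A_j$ is $A_{j,i(j)}$ rescaled to norm $\sum_i\|A_{j,i}\|$. Event 4 gives
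$$\|B\|_F\le(\varepsilon+C\sqrt\nu)\|A\|_F\le\tfrac34\|A\|_F.$$
It follows that $\|A\|_F\le4\|\Delta W\,\Gamma\|_F$. By (7),
$$\|B\|_F^2\le C(\varepsilon^2+\nu)\,n\log^2T/\beta^2.\tag{8}$$

At a rejected slot, the logits have changed by $A_j+B_j+\Delta W\xi_{j,i}$. The term $A_j$ can only lower the probability of $y_j$. Hence
$$1-\pi_W(y_j\mid g_{j,i})\ge e^{-M}\exp\big(-2\|B_j+\Delta W\xi_{j,i}\|\big).$$
In a saturated sample, this norm exceeds $\frac14\log T$ at all $L$ rejected slots. By (7) and (8), the fraction of saturated samples is at most $C(\varepsilon^2+\nu)/\beta^2$ at every $t\le T$.

**Step 3: fresh samples.** The log-ratio at a slot equals
$$(\Delta Wg)_y-\log\sum_{y'}\pi_{W_0}(y'\mid g)\,e^{(\Delta Wg)_{y'}}.$$
This is $2$-Lipschitz in $\Delta Wg$. It changes by at most $M$ when one reference distribution bounded below by $e^{-M}$ is replaced by another.

Pair a fresh sample with a uniformly chosen training sample $i$ of the same value. Outside an event of probability $\delta$, their margins differ by at most $2\beta LM+Z$, where
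$$Z=2\beta\sum_j\big(\|\Delta W\xi_j\|+\|\Delta W\xi_{j,i}\|\big)$$
and the sum runs over the slots of that value. Average over the value, the index $i$ and the fresh noise. By (7) and $nv^2\le\nu$, we get $\mathbb EZ^2\le CL^2\nu\log^2T$.

Thus $Z\le\frac18\log T$ outside an event of probability $CL^2\nu$. Since $\frac18\log T>1+2\beta LM$, a training margin above $\frac14\log T$ then implies a fresh margin above $1$. Adding the bounds from the three steps proves the theorem. ∎

## Appendix E: Proof of Theorem 5.1

We first prove two maximal inequalities. In both, the path may depend on the centers.

**Lemma E.1.** *Let $B$ be a matrix with $N$ rows. Let $\phi$ be a continuous path on $[0,T]$ with $\phi(0)=0$, whose $j$-th coordinate is bounded in absolute value by $P_j$ and has total variation at most $V_j$. Then*
$$\sum_i\sup_t\,(B\phi(t))_i^2\le C\log^2(2N)\,\|B\|_{\rm op}^2\sum_jP_jV_j .$$

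**Proof.** Put $\Sigma=\sum_jP_jV_j$ and $J=\lceil\log_2N\rceil$. Divide $[0,T]$ into $2^J$ cells carrying equal shares of the $P_j$-weighted total variation. For any family of disjoint intervals, the squared norms of the increments of $\phi$ sum to at most $2\Sigma$. An increment inside one cell has squared norm at most $2\Sigma/N$.

Each $\phi(t)$ is a sum of at most one dyadic increment from each of $J+1$ levels, and one increment inside a cell. At each level, bound the maximum over increments by the root of the sum of squares. The triangle inequality then bounds the square root of the left side by $(J+2)\|B\|_{\rm op}\sqrt{2\Sigma}$. ∎

**Lemma E.2.** *Let $E_R$ be the principal submatrix of $E$ on the $N=2m$ rare slots. With probability tending to one, every continuous, coordinatewise nondecreasing path $\psi:[0,T]\to[0,2]^N$ satisfies*
$$\sum_i\sup_t|(E_R\psi(t))_i|\le CN\sqrt{N/d}.$$

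**Proof.** By (DS) and a union bound, with probability tending to one the following holds for all $1\le s\le4N$. Every principal submatrix of $E_R$ on at most $s$ slots has norm at most $C\sqrt{s\log(8N/s)/d}$.

Write $\psi_j(t)=\int_0^2\mathbf 1\{\psi_j(t)\ge x\}\,dx$. It then suffices to bound $\sum_{i,j}\pm_i(E_R)_{ij}\mathbf 1\{\tau_j\le t_i\}$ for arbitrary signs and times. Sort the $2N$ times, putting the $\tau_j$ first in ties, and pad the list to a power of two $N'\le4N$.

Every pair with $\tau_j\le t_i$ lies in exactly one dyadic block that has $j$ in its left half and $i$ in its right half. A block of length $s$ contributes at most $Cs\sqrt{s\log(8N/s)/d}$, and there are $N'/s$ such blocks. Summing over $s=2,4,\dots,N'$ proves the lemma. ∎

**Notation.** Put $T=e^d$, $\kappa=\sqrt{K/d}$, $\iota=\kappa^{1/2}$ and $\zeta=\kappa^{1/3}$. The last three are polynomially small in $d$. By (DS), $\varepsilon\le C\kappa$. We may assume $\varphi>0$, so that $\beta+4p\le C_\eta\kappa$.

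Let $x(t)$ solve $\dot x=\sigma(-\beta x)$ with $x(0)=0$. Equivalently, $t=x+(e^{\beta x}-1)/\beta$. Then
$$1+\frac{\beta t}2\le e^{\beta x}\le1+\beta t,\qquad\frac1{2+\beta t}\le\dot x\le\frac2{4+\beta t}.\tag{9}$$
Put $X=\iota^{-1}+x$ and $x_p(t)=x(pt)$. By (9), $\dot x_p\le2\dot X$, and $\log(1+t)\le\log(2/\beta)+\beta x\le\zeta X$.

The time $t$ is a power series in $x$ with nonnegative coefficients. So $\log x$ is concave in $\log t$, and $x_p/x$ is nondecreasing. Hence $x_p/X$ is nondecreasing too.

Let $\mathbf c=(\alpha,\gamma)$, so that $(u,z)=\mathbf c+E\mathbf c$. Let $I_k$ be the supremum of $|(E\mathbf c)_j|/X$ over $t\le T$ and the two slots $j$ of value $k$. Then $r_k=\beta h_k$ and
$$\alpha_k-2I_kX-1\le h_k\le\alpha_k+I_kX+1.\tag{10}$$
Several steps below show that a trajectory cannot cross a curve, by comparing derivatives at a point of contact.

**Step 1: most values see little interference.** We have
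$$\alpha_k\le x(p_kt)+2I_kX+1,\qquad\gamma_k\le I_kX+\log(1+p_kt).\tag{11}$$
At contact in the first bound, (10) gives $h_k\ge x(p_kt)$, so $\dot\alpha_k<\frac d{dt}x(p_kt)$. The second bound follows by integrating $e^{\gamma_k}\dot\gamma_k\le p_ke^{I_kX}$.

Thus both coordinates of $\mathbf c/X$ for value $k$ are at most $C(1+I_k)$. Since $\mathbf c$ and $X$ are nondecreasing and $\log(X(T)/X(0))=O(\log d)$, their total variations are at most $C(1+I_k)\log d$. Lemma E.1 gives
$$\sum_kI_k^2\le C\kappa^2\log^3d\,\sum_k(1+I_k)^2,\qquad\text{and hence}\qquad\sum_kI_k^2\le C\kappa^2K\log^3d.$$
Call $k$ *good* if $I_k\le\iota$. Then
$$\sum_{k\text{ not good}}(1+I_k)^2\le C\kappa K\log^3d.\tag{12}$$
For good $k$, (11) also gives $\gamma_k\le2\zeta X$.

**Step 2: good values outside $R$ follow $x$.** For such a value, put $A=\int_0^t\sigma(-r_k)$, so that $\alpha_k\le A$. Whenever $A\le x-I_kX-1$, (10) gives $\dot A\ge\dot x$. Hence $A\ge x-I_kX-1$ at all times. As $I_kX\le1+\iota x$, this implies $I_kX\le2+A/20$.

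If $\alpha_k=A/10$, then $u_k\ge-2$ and $\dot\alpha_k\ge\sigma(-2)\dot A>\dot A/10$. So $\alpha_k\ge A/10$ and $u_k\ge A/20-2$ at all times. It follows that $A-\alpha_k=\int\sigma(-u_k)\,dA\le20e^2$. With (11),
$$|\alpha_k-x|\le2I_kX+C\le\zeta X.$$
By (9), (10) and (12), this proves the last claim of the theorem.

**Step 3: good rare values are almost monotone.** For such a value, put $\psi_k(t)=\sup_{s\le t}\alpha_k(s)/X(s)$. By (11), $\alpha_k\le x_p+3\iota X$, so $\psi_k\le2$. We claim that $\psi_k-\alpha_k/X\le2\zeta$.

It suffices to consider a time $s$ with $\alpha_k(s)\ge2\zeta X(s)$. Put $q=\min(1,\alpha_k(s)/x_p(s))$. Then
$$\alpha_k(s)\ge qx_p(s)\ge\alpha_k(s)-3\iota X(s)\ge\zeta X(s).$$
By monotonicity of $x_p/X$, we have $qx_p\ge\zeta X$ on $[s,T]$.

Suppose that $\alpha_k=qx_p-2\iota X$ at some later time. Then $h_k\le x_p$ by (10), and $u_k\ge(\zeta-3\iota)X\ge\frac12\kappa^{-1/6}$. Consequently,
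$$\dot\alpha_k\ge(1-e^{-u_k})\,\dot x_p>q\dot x_p-2\iota\dot X.$$
So $\alpha_k\ge qx_p-2\iota X$ on $[s,T]$. There we have $\alpha_k/X\ge\alpha_k(s)/X(s)-5\iota$, which proves the claim.

**Step 4: the interference on rare values.** Let $\mathbf 1$ be the indicator of the rejected slots of values outside $R$. Let $\psi$ equal $\psi_k$ on the rejected slot of each good rare value, and $0$ elsewhere. Define $\phi$ by
$$\mathbf c=x\mathbf 1+X\psi+X\phi.$$

For good values, the coordinates of $\phi$ are bounded by $2\zeta$ and have total variation $O(\log d)$. For the others, the corresponding bounds are $C(1+I_k)$ and $C(1+I_k)\log d$. By Lemma E.1 and (12),
$$\sum_i\sup_t\,(E\phi)_i^2\le C\kappa^2\zeta K\log^3d=o(\kappa^2m).$$
By Lemma E.2, the sum of $\sup_t|(E\psi)_i|$ over rare slots is at most $C\sqrt\eta\,\kappa m$.

Put $\delta=\eta^{1/4}$ and $S=\sum_{k\notin R}b_k$. By Markov's inequality, all but $C\delta m$ rare values satisfy, for all $t\le T$,
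$$|u_k-\alpha_k-x\langle b_k,S\rangle|\le\delta\kappa X,\qquad|z_k-\gamma_k-x\langle a_k,S\rangle|\le\delta\kappa X.\tag{13}$$

Given $S$, the numbers $\langle b_k,S\rangle$ and $\langle a_k,S\rangle$ for $k\in R$ are independent centered Gaussians of variance $(1-\eta+o(1))\kappa^2$. Take the constant in $\varphi$ large enough. By the law of large numbers, at least $\varphi m$ rare values satisfy both (13) and
$$\langle b_k,S\rangle\le-\beta-4p-7\delta\kappa.\tag{14}$$
At least $\varphi m/2$ of them also satisfy $\langle a_k,S\rangle\le0$.

**Step 5: these values are reversed.** Assume (13) and (14). If $\alpha_k\le2px$, then
$$u_k\le-(\beta+2p+7\delta\kappa)x+\delta\kappa X\le\iota-\beta x.\tag{15}$$
In that case $\dot\alpha_k\le p\,\sigma(u_k)\le pe^\iota\dot x<2p\dot x$. So $\alpha_k\le2px$ and (15) hold on all of $[0,T]$. By (9), the rejected token has probability
$$1-\sigma(u_k)\ge1-\frac{2e^\iota}{4+\beta t}.$$

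Suppose also that $\langle a_k,S\rangle\le0$. Integrating $\dot\gamma_k\le pe^{-z_k}$ and using (13) gives
$$\gamma_k\le-x\langle a_k,S\rangle+\delta\kappa X+\log(1+pt).$$
Moreover, $\log(1+pt)\le\max(1,2p/\beta)\log(1+\beta t/2)\le(\beta+2p)x$. Hence $z_k\le2\delta\kappa X+(\beta+2p)x$, and (15) yields
$$u_k+z_k\le\delta\kappa(3X-7x).$$
For $t\ge1/\beta$, we have $x\ge\beta^{-1}\log\frac32\ge\iota^{-1}$, so $X\le2x$. Thus $u_k<-z_k$, which is equivalent to $r_k<0$. ∎
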